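\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE LIN--STOYANOV CHARACTERIZATION OF THE GAMMA DISTRIBUTION\\
AMONG POSITIVE CONTINUOUS DENSITIES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
{\small
\noindent
{\bf Abstract.} Lin and Stoyanov proved that a positive continuous density on
$(0,\infty)$ is a gamma density if and only if, in a sample of size $n\ge 3$,
the mean $\overline{X}_n$ is independent of $Z_n/\overline{X}_n$. Here $Z_n$ is
any given {\it feasible definite statistic} that is homogeneous of degree one.
Their proof relies on special coordinates for order statistics and on a version
of Anosov's theorem due to Hwang and Hu. We give a short, self-contained proof
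which needs neither and is valid for all $n\ge 2$. The idea is to interpolate
the log-density at three points and to look at the maximum and the minimum of
the remainder. The density is never differentiated or smoothed.

\vspace{0.1cm}
{\bf Key words}: gamma distribution, characterization by independence, sample
mean, feasible definite statistics, Anosov's theorem, maximum principle.

\vspace{0.1cm}
{\bf Mathematics Subject Classification 2020:} 62E10, \ 60E05, \ 39B22
}

\bigskip
{\bf 1. Introduction.} The {\it gamma distribution} with shape $a>0$ and scale
$b>0$ is the distribution on $(0,\infty)$ with density
\[
f(x)=\frac{x^{a-1}\,\e^{-x/b}}{\Gamma(a)\,b^a},\quad x>0.
\]
Take independent observations $X_1,\ldots,X_n$, $n\ge2$, from a non-degenerate
distribution $F$ on $(0,\infty)$, with sample mean $\overline{X}_n$ and sample
standard deviation $S_n$. If $F$ is gamma, then $\overline{X}_n$ is independent
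of every scale-invariant statistic, a fact going back to Pitman [12]. For the
converse, one suitable statistic is already enough (see [6] and [11], Section 1).

\smallskip
{\bf Classical result:} {\it If $\overline{X}_n$ is independent of
$S_n/\overline{X}_n$, then $F$ is a gamma distribution.}

\smallskip
For positive continuous densities and $n\ge3$, Hwang and Hu [7] replaced $S_n$
by other measures of spread, among them the range and Gini's mean difference.
In the same setting, Lin and Stoyanov [11] replaced it by an arbitrary feasible
definite statistic that is homogeneous of degree one. Their theorem is the
subject of this note. For the corresponding results on the normal distribution,
see Anosov [1], Klebanov [10], Hu and Lin [3], and the book [8].

The proof in [11] has two stages. First, independence is turned into an
integro-functional equation for the density. This uses the coordinates of [4]
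for Studentized order statistics and two lemmas from [3]. Second, the equation
is solved by quoting an Anosov-type theorem of Hwang and Hu [5], [6]. As noted
in [11], the equation is easy for a twice continuously differentiable density.
The difficulty is that only continuity is assumed.

We simplify both stages. In the first we keep the plan of [11], but work with
the events $\{Z_n/\overline{X}_n\le s\}$ in place of the density of
$Z_n/\overline{X}_n$, where $Z_n$ is the statistic in question. The familiar
coordinates $X_i/\overline{X}_n$ are then sufficient. In the second we solve the
equation directly, using the inequality between the arithmetic and geometric
means and the fact that a continuous function attains its extrema on a compact
interval. No result from the references is used in the proof.

The device of subtracting an interpolant and examining an interior extremum is
old. It appears in the proof of Schwarz's theorem on the second symmetric
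derivative (see [13]), and the same touching principle underlies viscosity
solutions [2]. In characterization problems, comparison with a family of known
solutions is also the basis of the method in [9]. What we contribute is the
three-point form of this device in Lemma 1 and the resulting proof.

Section 2 contains the definitions and Section 3 the statement of the theorem.
The equation is solved in Section 4 and the theorem is proved in Section 5.
Section 6 comments on the scope of the method. Throughout, \ $\indep$ \ denotes
independence and `iff' means `if and only if'.

\bigskip
{\bf 2. Feasible definite statistics.} Let $n\ge2$ and put
\[
{\bf H}=\{u\in\R^n:\ u_1+\cdots+u_n=0\},\qquad
{\bf A}=\{u\in{\bf H}:\ u_1\le\cdots\le u_n\}.
\]
On ${\bf H}$ we use the Lebesgue measure $\dd u=\dd u_1\cdots\dd u_{n-1}$. In
the terminology of [3] and [11], a {\bf \emph{feasible definite function}} of
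h-degree $p>0$ is a function $U:{\bf A}\to[0,\infty)$ such that:

(i) \ $U$ is continuous;

(ii) \ $U$ vanishes at the origin and nowhere else;

(iii) \ $U(su)=s^p\,U(u)$ for $s>0$ and $u\in{\bf A}$.

\noindent
With $X_{(1)}\le\cdots\le X_{(n)}$ denoting the ordered sample, the associated
{\bf \emph{feasible definite statistic}} of h-degree $p$ is
\begin{equation}\label{Z}
Z_n=U(X_{(1)}-\overline{X}_n,\ldots,X_{(n)}-\overline{X}_n).
\end{equation}

We extend $U$ to ${\bf H}$ by first arranging the coordinates in increasing
order. Sorting is continuous and commutes with multiplication by $s>0$, so
(i)--(iii) hold on ${\bf H}$. Define
\[
{\bf K}=\{u\in{\bf H}:\ U(u)\le1\}.
\]
By (i) and (ii), this set is closed and contains a neighbourhood of the origin
in ${\bf H}$. It is bounded by (iii), since $U$ has a positive minimum on the
unit sphere of ${\bf H}$. Thus ${\bf K}$ is compact and has positive measure. We
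fix $s_0>0$ such that $s_0|u_i|<1$ for all $u\in{\bf K}$ and all $i$.

\bigskip
{\bf 3. Main result: Theorem 1 and a corollary.} For $n\ge3$, the following
statement is Theorem 1 of [11].

\medskip
{\bf Theorem 1.} {\it Let $X_1,\ldots,X_n$, $n\ge2$, be independent observations
from a distribution $F$ on $(0,\infty)$ with a positive continuous density $f$.
Let $Z_n$ in \eqref{Z} be a feasible definite statistic of h-degree $1$, and put
$V_n=Z_n/\overline{X}_n$. Then
\[
\overline{X}_n\ \indep\ V_n\quad\Longleftrightarrow\quad
F\mbox{ is a gamma distribution}.
\]}

{\bf Corollary 1.} {\it For a sample as in Theorem 1 and a feasible definite
statistic $Z_n$ of any h-degree $p>0$, the statistics $\overline{X}_n$ and
$Z_n^{1/p}/\overline{X}_n$ are independent iff $F$ is a gamma distribution.}

\smallskip
To see this, apply Theorem 1 to $U^{1/p}$. The seven corollaries in [11] are
instances of this statement. They include the range, Gini's mean difference and
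the sample variance.

\bigskip
{\bf 4. The integro-functional equation: an auxiliary lemma.} The next lemma
takes the place of the Anosov-type theorem. The set ${\bf K}$ and the number
$s_0$ are those of Section 2.

\medskip
{\bf Lemma 1.} {\it Let $f$ be a positive continuous function on $(0,\infty)$.
Suppose that, for each $s\in(0,s_0]$, the integral
\begin{equation}\label{Phi}
\Phi(s)=\int_{\bf K}\ \prod_{i=1}^n\frac{f(x(1+su_i))}{f(x)}\ \dd u
\end{equation}
does not depend on $x>0$. Then $f(x)=c\,x^{\alpha}\e^{\beta x}$ for some $c>0$
and $\alpha,\beta\in\R$.}

\smallskip
{\it Proof.} Take any three points $0<x_1<x_2<x_3$. Since the logarithm is
strictly concave, the vectors $(\log x_j,x_j,1)$, $j=1,2,3$, are linearly
independent. Hence there are real numbers $\alpha,\beta,\delta$ such that
\[
r(x)=\log f(x)-\alpha\log x-\beta x-\delta
\]
vanishes at $x_1,x_2,x_3$. We express $f$ through $r$ in \eqref{Phi}. The terms
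with $\beta$ cancel because $\sum_iu_i=0$, and we obtain, for every $x>0$,
\begin{equation}\label{rem}
\Phi(s)=\int_{\bf K}\Big[\prod_{i=1}^n(1+su_i)\Big]^{\alpha}
\exp\Big\{\sum_{i=1}^n\big[r(x(1+su_i))-r(x)\big]\Big\}\,\dd u.
\end{equation}

The maximum of $r$ on $[x_1,x_3]$ is attained at an interior point $x^*$: if it
is attained at an endpoint, then it equals $0$ and we take $x^*=x_2$. Likewise,
the minimum is attained at an interior point $x_*$. Since ${\bf K}$ is bounded,
for small $s$ all the points $x^*(1+su_i)$ and $x_*(1+su_i)$, $u\in{\bf K}$, lie
in $[x_1,x_3]$. The exponential factor in \eqref{rem} is then at most $1$ for
$x=x^*$ and at least $1$ for $x=x_*$. Both choices give the same value
$\Phi(s)$, so
\begin{equation}\label{key}
\Phi(s)=\int_{\bf K}\Big[\prod_{i=1}^n(1+su_i)\Big]^{\alpha}\dd u
\quad\mbox{for all sufficiently small } s>0.
\end{equation}

The positive numbers $1+su_i$ have arithmetic mean $1$, so their product is
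less than $1$ unless $u=0$. The right side of \eqref{key} is therefore strictly
decreasing in $\alpha$, while the left side does not involve $x_1,x_2,x_3$.
Given two triples, we take $s$ small enough for both and conclude that they
have the same $\alpha$.

With this common $\alpha$, any three points on the graph of
$\log f(x)-\alpha\log x$ are collinear. Hence this function is affine, as
required. \qed

\bigskip
{\bf 5. Proof of Theorem 1.} Let $Y=(Y_1,\ldots,Y_n)$, where
$Y_i=X_i/\overline{X}_n-1$. This vector takes values in
${\bf D}=\{u\in{\bf H}:\ u_i>-1\mbox{ for all }i\}$, and $V_n=U(Y)$ by
homogeneity.

The equations $x_i=x(1+u_i)$, $1\le i\le n$, define a smooth bijection from
$(0,\infty)\times{\bf D}$ onto $(0,\infty)^n$. Its Jacobian has absolute value
$nx^{n-1}$. Indeed, replacing $x_n$ by $x_1+\cdots+x_n=nx$ does not change the
determinant, and the Jacobian matrix with respect to $(u_1,\ldots,u_{n-1},x)$
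becomes triangular with diagonal $x,\ldots,x,n$. Thus $(\overline{X}_n,Y)$ has
density
\begin{equation}\label{joint}
n\,x^{n-1}\prod_{i=1}^nf(x(1+u_i)),\qquad x>0,\ u\in{\bf D}.
\end{equation}

{\it Step 1. Sufficiency.} If $f$ is a gamma density, then \eqref{joint} is a
constant multiple of
\[
x^{na-1}\e^{-nx/b}\cdot\prod_{i=1}^n(1+u_i)^{a-1}.
\]
So $\overline{X}_n$ is independent of $Y$, and hence of $V_n=U(Y)$.

\smallskip
{\it Step 2. Necessity.} Assume that $\overline{X}_n\indep V_n$. The function
\[
I(x,s)=\int_{\bf K}\ \prod_{i=1}^nf(x(1+su_i))\,\dd u,\qquad x>0,\ 0\le s\le s_0,
\]
is positive and continuous, because $f$ is so and ${\bf K}$ is compact with
positive measure. Let $0<s\le s_0$. Then $\{V_n\le s\}=\{Y\in s{\bf K}\}$ and
$s{\bf K}\subset{\bf D}$, so this event has positive probability. Integrating
\eqref{joint} over $s{\bf K}$, we find that the conditional density of
$\overline{X}_n$ given $V_n\le s$ is
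\[
h(x)=\frac{n\,(sx)^{n-1}\,I(x,s)}{{\bf P}(V_n\le s)},\qquad x>0.
\]
By independence, $h$ is also a density of $\overline{X}_n$. A distribution on
$(0,\infty)$ has at most one continuous density, so $h$ does not depend on $s$.
Neither, then, does $I(x,s)/I(1,s)=x^{1-n}h(x)/h(1)$. Letting $s\to0$ identifies
this ratio:
\[
\frac{I(x,s)}{I(1,s)}=\frac{I(x,0)}{I(1,0)}=\frac{f(x)^n}{f(1)^n},
\qquad x>0,\ 0<s\le s_0.
\]
Thus $I(x,s)/f(x)^n$ does not depend on $x$, and Lemma 1 gives
$f(x)=c\,x^{\alpha}\e^{\beta x}$. Integrability at $0$ forces $\alpha>-1$, and
integrability at $\infty$ then forces $\beta<0$. So $f$ is the gamma density
with $a=\alpha+1$ and $b=-1/\beta$. \qed

\bigskip
{\bf 6. Final comments.} The following remarks are not needed for Theorem 1.

\smallskip
{\it Remark} 1. The proof of Lemma 1 is unchanged if $\dd u$ on ${\bf K}$ is
replaced by a finite positive measure $\mu$ on ${\bf H}$ which has compact
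support and is not concentrated at the origin. In this form the lemma contains
the theorem of Hwang and Hu stated as Theorem B in [11]: in the notation used
there, take for $\mu$ the image of $G$ under $(\sigma_1,\ldots,\sigma_n)$.

\smallskip
{\it Remark} 2. The same argument gives Anosov's theorem itself. Let $\mu$ be as
in Remark 1, let $f$ be a positive continuous density on $\R$, and suppose that
\[
\int\prod_{i=1}^n\frac{f(x+su_i)}{f(x)}\,\mu(\dd u)
\]
does not depend on $x\in\R$ for each small $s>0$. Interpolate $\log f$ at three
points by $\alpha x^2+\beta x+\delta$. The right side of \eqref{key} becomes
$\int\exp(\alpha s^2\sum_iu_i^2)\,\mu(\dd u)$, which is strictly increasing in
$\alpha$. So $\alpha$ is again the same for all triples, $\log f(x)-\alpha x^2$
is affine, and $f$ is a normal density. In this remark and the previous one we
rely on the formulations in [11] of the theorems from [1], [5], [6]; we have not
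examined their original proofs.

\smallskip
{\it Remark} 3. Positivity and continuity of the density, which are the
hypotheses of [11], are used in both Lemma 1 and Step 2. The two conjectures in
[11], which concern the range and Gini's mean difference for an arbitrary
non-degenerate $F$ on $(0,\infty)$, are not settled by this argument.

\bigskip
\begin{center}
REFERENCES
\end{center}

\noindent
1. D.\,V. Anosov, ``On an integral equation from statistics'', {\it Vestnik
Leningrad. Univ.} {\bf 19} (1964), 151--154. (In Russian)

\noindent
2. M.\,G. Crandall, H. Ishii, P.-L. Lions, ``User's guide to viscosity solutions
of second order partial differential equations'', {\it Bull. Amer. Math. Soc.
(N.S.)} {\bf 27} (1992), 1--67.

\noindent
3. C.-Y. Hu, G.\,D. Lin, ``Characterizations of the normal distribution via the
independence of the sample mean and the feasible definite statistics with
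ordered arguments'', {\it Ann. Inst. Statist. Math.} {\bf 74} (2022), 473--488.

\noindent
4. T.-Y. Hwang, C.-Y. Hu, ``On the joint distribution of Studentized order
statistics'', {\it Ann. Inst. Statist. Math.} {\bf 46} (1994), 165--177.

\noindent
5. T.-Y. Hwang, C.-Y. Hu, ``On an integro-functional equation arising in order
statistics'', {\it Bull. Inst. Math. Acad. Sinica} {\bf 25} (1997), 161--169.

\noindent
6. T.-Y. Hwang, C.-Y. Hu, ``On a characterization of the gamma distribution: the
independence of the sample mean and the sample coefficient of variation'',
{\it Ann. Inst. Statist. Math.} {\bf 51} (1999), 749--753.

\noindent
7. T.-Y. Hwang, C.-Y. Hu, ``On some characterizations of population
distributions'', {\it Taiwanese J. Math.} {\bf 4} (2000), 427--437.

\noindent
8. A.\,M. Kagan, Yu.\,V. Linnik, C.\,R. Rao, {\it Characterization Problems in
Mathematical Statistics,} Wiley, New York, 1973.

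\noindent
9. A.\,V. Kakosyan, L.\,B. Klebanov, J.\,A. Melamed, {\it Characterization of
Distributions by the Method of Intensively Monotone Operators,} Lecture Notes in
Math. {\bf 1088}, Springer, Berlin, 1984.

\noindent
10. L.\,B. Klebanov, ``A remark on independence of a tubular statistic and the
sample mean'', {\it Theory Probab. Appl.} {\bf 16} (1971), 732--733.

\noindent
11. G.\,D. Lin, J.\,M. Stoyanov, ``New characterizations of the gamma
distribution via independence of two statistics by using Anosov's theorem'',
{\it Theory Probab. Appl.} {\bf 69} (2025), 592--604; arXiv:2207.11473.
(Statement numbers refer to the arXiv version.)

\noindent
12. E.\,J.\,G. Pitman, ``The `closest' estimates of statistical parameters'',
{\it Proc. Cambridge Philos. Soc.} {\bf 33} (1937), 212--222.

\noindent
13. A. Zygmund, {\it Trigonometric Series,} Vol. I, 2nd ed., Cambridge
University Press, Cambridge, 1959.

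\end{document}
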